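# Edge-connectivity augmentation of hypergraphs over symmetric parity families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many graph edges must be added to a hypergraph so that every $T$-cut has size at least $k$. For graphs, a theorem of Szigeti shows that the subpartition lower bound is exact. For hypergraphs we prove that the optimum exceeds this bound by at most $(k-1)/2$, that this is best possible for every $k\ge 2$, and that an augmentation within this error can be found in time polynomial in $k$ and the size of the hypergraph. Unless P = NP, no polynomial algorithm has additive error $k^{1-\varepsilon}$ for any fixed $0<\varepsilon<1$, even if the minimum $T$-cut is to be increased only by one. The upper bound extends to integer symmetric submodular functions over arbitrary symmetric parity families, with a necessary extra term depending on the family.

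*Keywords:* Parity families; Hypergraphs; Splitting off; Minimum $T$-cut augmentation problem

## 1. Introduction

Szigeti [13] solved the edge-connectivity augmentation problem for connected graphs over symmetric parity families, and in particular the minimum $T$-cut augmentation problem. For a target $k\ge2$ the optimum is $\lceil\alpha/2\rceil$, where $\alpha$ is the largest total deficiency of a subpartition. His proof rests on Mader's splitting off theorem, which fails in hypergraphs.

For adding graph edges to a hypergraph, the global edge-connectivity problem was solved by Bang-Jensen and Jackson [1], and its Steiner version by Benczúr and Frank [2]. Király, Cosh and Jackson [8] showed that making several disjoint terminal sets $k$-edge-connected is NP-hard already for $k=2$. All three are problems over symmetric parity families, but none of these results settles the case of $T$-cuts. The general theory of skew-supermodular functions gives an approximation ratio of $3/2$, see Nutov [10,11]. It also gives an augmentation by hyperedges of total size $\alpha$ [12]. By Bernáth and Király [3], only one of these hyperedges needs to have more than two vertices.

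The purpose of this paper is to determine what happens to the $T$-cut theorem in hypergraphs. We show that the exceptional hyperedge never needs more than $k+1$ vertices, whatever the size and the rank of the hypergraph. Consequently (Theorem 5), the minimum number of new edges satisfies
$$\frac{\alpha}{2}\le \mathrm{opt}\le\frac{\alpha+k-1}{2},$$
and the upper bound is attained for every $k\ge2$. We also show that the problem is NP-hard, and that it remains so if an additive error of $k^{1-\varepsilon}$ is allowed (Theorem 7). Thus, if P ≠ NP, the exponent of $k$ in our algorithmic guarantee is optimal. We do not decide whether the exact optimum can be found in polynomial time for each fixed $k\ge3$.

The upper bound is a case of our main result (Theorem 4). It applies to integer symmetric submodular functions vanishing on the empty set, over any symmetric parity family, with an error term that also depends on a parameter $\omega$ of the family. Its statement for hypergraphs of bounded rank contains the augmentation theorem of [13].

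Sections 2 and 3 contain definitions and tools. In Section 4 we bound the size of the configurations in which no splitting off is possible, and in Section 5 we derive the augmentation theorems. Section 6 introduces a class of hypergraphs that shows the sharpness of the bound. The same class yields the hardness result in Section 7.

## 2. Definitions

Let $H=(V,E)$ be a hypergraph; parallel hyperedges are allowed. An *edge* is a hyperedge with two vertices. The *rank* of $H$ is the largest cardinality of a hyperedge, and its *size* is $\sum_{e\in E}|e|$. A hyperedge *crosses* $X\subseteq V$ if it meets both $X$ and $V-X$. The number of hyperedges crossing $X$ is $\boldsymbol{d_H(X)}$. We write $X+v$ for $X\cup\{v\}$.

A *connectivity function* is a function $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$ and $f(X)=f(V-X)$ that satisfies
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y) \tag{1}$$
for all $X,Y\subseteq V$. Such a function is nonnegative and also satisfies
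$$f(X)+f(Y)\ge f(X-Y)+f(Y-X). \tag{2}$$
The function $d_H$ is an example.

A family $\mathcal F\subseteq 2^V$ is a *symmetric parity family* if it has the following properties:

(i) $\emptyset,V\notin\mathcal F$;

(ii) $\mathcal F$ is closed under complementation;

(iii) the union of two disjoint sets outside $\mathcal F$ is outside $\mathcal F$.

Let $\boldsymbol{\omega}=\omega(\mathcal F)$ be the largest number of pairwise disjoint members of $\mathcal F$ such that the union of any two of them is in $\mathcal F$. If this number is less than 2, we put $\omega=2$.

For $T\subseteq V$ of even cardinality, a set $X$ is *$T$-odd* if $|X\cap T|$ is odd. The hyperedges crossing such a set form a *$T$-cut*. The $T$-odd sets form a symmetric parity family with $\omega=2$. More generally, for $j\ge2$ sets $T_1,\dots,T_j$ of even cardinality, the sets that are $T_i$-odd for some $i$ form a symmetric parity family with $\omega\le 2^j-1$. Indeed, the sets counted by $\omega$ have distinct nonzero parity vectors.

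Given $f$, $\mathcal F$ and a positive integer $k$, a hypergraph $K$ on $V$ is a *cover* if $f(X)+d_K(X)\ge k$ for all $X\in\mathcal F$. Let $\mathbf{opt}$ be the minimum number of edges in a cover that is a graph. Let $\boldsymbol\alpha$ be the maximum of $\sum_i(k-f(X_i))$ over all families, possibly empty, of pairwise disjoint members $X_i$ of $\mathcal F$. Every cover has size at least $\alpha$, so $\mathrm{opt}\ge\alpha/2$.

A function $p:2^V\to\mathbb Z\cup\{-\infty\}$ is *skew-supermodular* if, for all $X,Y\subseteq V$,
$$p(X)+p(Y)\le\max\{p(X\cap Y)+p(X\cup Y),\ p(X-Y)+p(Y-X)\}.$$
A *transversal* of $p$ is a vector $m:V\to\mathbb Z_{\ge0}$ with $m(X):=\sum_{v\in X}m(v)\ge p(X)$ for all $X$. Let $u\neq v$ and $m(u),m(v)>0$. *Splitting off* the pair $u,v$ means decreasing $m(u)$ and $m(v)$ by one and replacing $p$ by $p-d_{uv}$. The pair is *admissible* if the new vector is a transversal of the new function. This fails exactly when some set $X$ containing $u$ and $v$ has $m(X)\le p(X)+1$.

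## 3. Preliminaries

Throughout, $\mathcal F$ is a symmetric parity family on $V$. The first part of the next claim is Claim 1 of [13].

**Claim 1.** (a) *If $X,Y\in\mathcal F$, then $X\cap Y,X\cup Y\in\mathcal F$ or $X-Y,Y-X\in\mathcal F$.*

(b) *If $Y\notin\mathcal F$ and $X\cap Y=\emptyset$, then $X\in\mathcal F$ if and only if $X\cup Y\in\mathcal F$.*

**Proof of (b).** If $X\notin\mathcal F$, then $X\cup Y\notin\mathcal F$ by (iii). If $X\cup Y\notin\mathcal F$, then $V-X=(V-(X\cup Y))\cup Y\notin\mathcal F$ by (ii) and (iii), so $X\notin\mathcal F$. □

We use two known results on a symmetric skew-supermodular function $p$ with $p(\emptyset)\le0$.

**Theorem 1** (*Frank [4], see also [10]*). *For every minimal transversal $m$ of $p$, the value $m(V)$ equals the maximum of $\sum_i p(X_i)$ over the subpartitions $\{X_i\}$ of $V$.*

**Theorem 2** (*Bernáth and Király [3], see also [10]*). *If $m$ is a transversal of $p$ and $p(X)\ge2$ for some $X$, then there is an admissible pair.*

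The following lemma concerns a set that can be added to each of three vertices without changing the value of a connectivity function.

**Lemma 1.** *Let $g$ be a connectivity function, $N\subseteq V$, and let $a,b,c\in V-N$ be distinct. Suppose that $g(\{v\})=g(N+v)=\kappa$ for $v=a,b,c$. Then*
$$g(N)\le g(\{a,b\})\le 2\kappa-g(N). \tag{3}$$
*In particular $g(N)\le\kappa$. If $g=d_H$, then every hyperedge crossing $N$ contains $a$, $b$ and $c$.*

**Proof.** Inequality (2) for $N+a$ and $\{a,b\}$ gives $g(N)\le g(\{a,b\})$. For $N+a+b$ and $N+c$ it gives $g(\{a,b\})\le g(N+a+b)$. Inequality (1) for $N+a$ and $N+b$ gives $g(N+a+b)\le2\kappa-g(N)$. This proves (3).

Let $g=d_H$. Inequality (2) holds with equality for $N+a$ and $N+b$, hence also for the contribution of each single hyperedge. Suppose that $e$ crosses $N$ and $a\notin e$. Then $e$ crosses $N+a$ but not $\{a\}$, so it cannot cross $N+b$. Thus $e\subseteq N+b$. In the same way $e\subseteq N+c$, so $e\subseteq N$, a contradiction. The same argument applies to $b$ and $c$. □

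## 4. Splitting off

In this section $g$ is a connectivity function and $\kappa\geq 0$ is an integer with $g(X)\ge\kappa$ for all $X\in\mathcal F$. A set $X$ is **tight** if $X\in\mathcal F$ and $g(X)=\kappa$. Complements of tight sets are tight. By Claim 1(a), (1) and (2), for any tight sets $X$ and $Y$,
$$X\cap Y\text{ and }X\cup Y\text{ are tight,}\quad\text{or}\quad X-Y\text{ and }Y-X\text{ are tight.} \tag{4}$$

Call $Z\subseteq V$ **stuck** if $Z$ meets every tight set, and every subset of $Z$ with one or two elements equals $X\cap Z$ for some tight set $X$. As we shall see in Section 5, this is what remains when no admissible pair exists.

**Theorem 3.** *Every stuck set $Z$ satisfies $|Z|\le\kappa+\omega(\mathcal F)$. If $\kappa\ge1$ and $g=d_H$ for a hypergraph $H$ of rank $\rho$, then also $|Z|\le\max\{3,\rho\}$.*

The reductions at the start of the proof follow the analysis of Bernáth and Király [3], who also obtained a bound in terms of the rank for local edge-connectivity requirements. The point of the theorem is the first bound. To prove it we construct a chain of sets on which $g$ increases strictly.

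**Proof.** We may assume that $|Z|\ge3$. Let $Y$ be tight with $Y\cap Z=\{z\}$, and let $X$ be any tight set. If $z\in X$, then $Y-X$ misses $Z$, so $X\cup Y$ is tight by (4). If $z\notin X$, then $X\cap Y$ misses $Z$, so $X-Y$ is tight. Hence $Z$ stays stuck when we shrink $Y$ to $z$, that is, when we restrict $g$ and $\mathcal F$ to the sets that contain $Y$ or avoid it. Shrinking increases neither $\omega$ nor the rank. So we may assume that
$$\text{the tight sets meeting }Z\text{ in exactly one vertex are the sets }\{z\},\ z\in Z. \tag{5}$$

For distinct $y,z\in Z$, let $X_{yz}$ be a minimal tight set with $X_{yz}\cap Z=\{y,z\}$. If a tight set $Y$ contains $y$ and $z$, then $X_{yz}-Y$ misses $Z$, so $X_{yz}\cap Y$ is tight. By minimality,
$$\text{every tight set containing }y\text{ and }z\text{ contains }X_{yz}. \tag{6}$$
We call $A_{yz}:=X_{yz}-\{y,z\}$ the *colour* of the pair $yz$. The empty colour is called *white*. Applying (6) to $V-X_{uv}$ shows that disjoint pairs $uv$ and $yz$ have disjoint colours.

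**Claim 2.** *Let $x,y,z\in Z$ be distinct. Either their three pairs are white, or two of these pairs have the same nonwhite colour.*

**Proof.** Suppose that $A_{xy}\ne A_{xz}$. If both differences of $X_{xy}$ and $X_{xz}$ were tight, they would be $\{y\}$ and $\{z\}$ by (5), and the two colours would be equal. Hence, by (4) and (5),
$$A_{xy}\ne A_{xz}\ \Longrightarrow\ A_{xy}\cap A_{xz}=\emptyset\text{ and }X_{xy}\cup X_{xz}\text{ is tight.} \tag{7}$$
In particular, any two colours are equal or disjoint.

We may assume that $A_{yz}\neq\emptyset$. If $A_{xy}\ne A_{xz}$, then $A_{yz}\subseteq A_{xy}\cup A_{xz}$ by (7) and (6), so $A_{yz}$ equals one of these two colours. It remains to exclude the case $A_{xy}=A_{xz}=\emptyset$.

In this case (1) for $\{x,y\}$ and $\{x,z\}$ gives $g(\{x,y,z\})\le\kappa$. By (6) the set $\{x,y,z\}$ is not tight, so it is not in $\mathcal F$. By (7) applied at $y$, the set $\{x,y,z\}\cup A_{yz}$ is in $\mathcal F$, so $A_{yz}\in\mathcal F$. Inequality (2) for $X_{yz}$ and $\{x,y,z\}$ gives $g(A_{yz})\le\kappa$. Thus $A_{yz}$ is a tight set missing $Z$, a contradiction. □

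We have therefore an edge-colouring of a complete graph without three-coloured triangles, as studied by Gallai [5]. Here its structure is particularly simple.

**Claim 3.** *Let $S\subseteq Z$ have at least three elements and contain a nonwhite pair. Then there is $v\in S$ such that all pairs $vu$, $u\in S-v$, have the same nonwhite colour.*

**Proof.** Choose $v\in S$ and a nonwhite colour $A$ so that $L:=\{u\in S-v:A_{vu}=A\}$ is as large as possible. By Claim 2, $|L|\ge2$. Suppose that there is $w\in S-L-v$, and let $u\in L$. The pair $wu$ is disjoint from some pair of colour $A$, so $A_{wu}\ne A$. Also $A_{wv}\ne A$. Claim 2 for $u,v,w$ now gives $A_{wu}=A_{wv}\ne\emptyset$. As this holds for every $u\in L$, the vertex $w$ contradicts the choice of $v$. □

Starting from $Z$, delete a vertex given by Claim 3 as long as the remaining set has at least four elements and contains a nonwhite pair. Let $z_1,\dots,z_s$ be the deleted vertices in order, let $A_1,\dots,A_s$ be the corresponding colours, and let $Z'$ be the remaining set. Then $|Z'|\ge3$. Fix distinct $a,b,c\in Z'$ and put
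$$B_i:=A_i+z_i,\qquad N_i:=B_1\cup\dots\cup B_i,\qquad N_0:=\emptyset.$$
For $i\neq j$ the pairs $z_ia$ and $z_jb$ are disjoint, so the sets $B_i$ are pairwise disjoint.

Let $z\in Z-\{z_1,\dots,z_i\}$. The set $B_i+z=X_{z_iz}$ is tight, while $B_i$ is not tight by (5). Applying (4) to $N_{i-1}+z$ and $B_i+z$, we obtain by induction that
$$N_i+z\text{ is tight for all }z\in Z-\{z_1,\dots,z_i\}\text{ and }0\le i\le s. \tag{8}$$

**Claim 4.** *For $1\le i\le s$, we have $g(N_i)\ge g(N_{i-1})+1$.*

**Proof.** By Lemma 1, $g(B_j)\le\kappa$ for every $j$. Since $B_j$ is not tight, $B_j\notin\mathcal F$, and hence $N_j\notin\mathcal F$ for every $j$. As $\{z_i\}\in\mathcal F$ and $B_i\notin\mathcal F$, Claim 1(b) gives $A_i\in\mathcal F$. It then also gives $Y:=N_{i-1}\cup A_i\in\mathcal F$.

The intersection of $Y$ with the tight set $N_{i-1}+a$ is not in $\mathcal F$. So if $Y$ were tight, then $A_i$ would be tight by (4), although it misses $Z$. Therefore $g(Y)\ge\kappa+1$. By (1) for $N_i$ and $Y+a$,
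$$g(N_i)+g(Y+a)\ge g(Y)+g(N_i+a)\ge2\kappa+1.$$
Next apply (2) to $N_i+a$ and $\{z_i,b\}$, and Lemma 1 to $N_{i-1}$ and $z_i,b,a$. This gives
$$g(Y+a)\le g(\{z_i,b\})\le2\kappa-g(N_{i-1}).$$
The two displayed inequalities prove the claim. □

By Claim 4 and Lemma 1, $s\le g(N_s)\le\kappa$. If all pairs in $Z'$ are white, then all one- and two-element subsets of $Z'$ are in $\mathcal F$. So $|Z'|\le\omega$ and $|Z|\le\kappa+\omega$.

Otherwise $Z'=\{a,b,c\}$ and, say, $A_{ab}\ne\emptyset$. Suppose that $s=\kappa$. Then $g(N_s)=\kappa$, so $g(\{a,b\})=g(\{a,c\})=\kappa$ by (3), and $g(Z')\le\kappa$ by (1). Inequality (2) for $X_{ab}$ and $Z'$ gives $g(A_{ab})\le\kappa$. By (iii), one of $\{a,b\}$ and $A_{ab}$ is in $\mathcal F$, and hence tight. The first possibility contradicts the minimality of $X_{ab}$, and the second is excluded because $A_{ab}$ misses $Z$. Thus $s\le\kappa-1$ and $|Z|=s+3\le\kappa+2\le\kappa+\omega$.

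For the second assertion, let $|Z|\ge4$. If $s\ge1$, put $N:=N_1$. If $s=0$, then all pairs are white, and we let $N$ consist of one vertex of $Z$. In both cases $g(N)\ge1$, $|N\cap Z|=1$, and $N+z$ is tight for all $z\in Z-N$. By Lemma 1, a hyperedge crossing $N$ contains $Z-N$, so it has at least $|Z|$ vertices. □

## 5. Augmentation

We can now prove the main result.

**Theorem 4.** *Let $f$ be a connectivity function and $\mathcal F$ a symmetric parity family on $V$, and let $k$ be a positive integer. There is a cover of size $\alpha$ that consists of edges and at most one further hyperedge, which has at most $k-1+\omega(\mathcal F)$ vertices. Consequently*
$$\frac\alpha2\le\mathrm{opt}\le\frac{\alpha+k+\omega(\mathcal F)-3}{2}. \tag{9}$$
*If $k\ge2$ and $f=d_H$ for a hypergraph of rank $\rho$, then also $\mathrm{opt}\le(\alpha+\max\{3,\rho\}-2)/2$. Given oracles for $f$ and $\mathcal F$, covers satisfying these bounds can be found in time polynomial in $|V|$ and $k$.*

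**Proof.** Define $p$ to be $k-f$ on $\mathcal F$ and $-\infty$ elsewhere. By Claim 1(a), (1) and (2), $p$ is symmetric and skew-supermodular. Let $m$ be a minimal transversal, so that $m(V)=\alpha$ by Theorem 1. Split off admissible pairs as long as possible. Let $F$ be the graph formed by these pairs, and let $m'$ be the resulting transversal of $p':=p-d_F$. The function $p'$ arises from the connectivity function $g:=f+d_F$ in the same way as $p$ arises from $f$. The transversal $m'$ is minimal, since a unit that could be removed from $m'$ could also be removed from $m$.

By Theorem 2, $p'\le1$. So $g\ge\kappa:=k-1$ on $\mathcal F$, and the tight sets are the sets $X$ with $p'(X)=1$. The support $Z$ of $m'$ meets all of them.

By minimality, each $z\in Z$ lies in a set $X$ with $m'(X)=p'(X)$. Then $X$ is tight, $X\cap Z=\{z\}$ and $m'(z)=1$. Any two vertices $y,z\in Z$ lie in a set $X$ with $m'(X)\le p'(X)+1$. Then $X$ is tight and $X\cap Z=\{y,z\}$. Thus $Z$ is stuck, and $2|F|+|Z|=\alpha$.

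If $Z=\emptyset$, then $F$ is a cover with $\alpha/2$ edges. Otherwise $Z$ meets every tight set and its complement, so $F$ together with the hyperedge $Z$ is a cover of size $\alpha$. Replacing this hyperedge by a spanning tree on $Z$ gives a cover with
$$|F|+|Z|-1=\frac{\alpha+|Z|-2}{2}$$
edges. All the bounds now follow from Theorem 3.

A minimal transversal is found by decreasing the constant vector $k$ one unit at a time, and at most $k|V|$ pairs are split off. Each test of a vector requires minimizing over $\mathcal F$ the sum of a connectivity function and a modular function. This takes polynomial time by Goemans and Ramakrishnan [7]. □

For $k\geq2$ and $\rho\le3$ we get $\mathrm{opt}=\lceil\alpha/2\rceil$. For graphs this is Theorem 5 of [13], proved here without Mader's theorem [9]. For $T$-odd sets we have $\omega=2$, which gives the following.

**Theorem 5.** *Let $H=(V,E)$ be a hypergraph, $T\subseteq V$ a set of even cardinality and $k$ a positive integer. The minimum number of edges whose addition makes every $T$-cut have at least $k$ hyperedges is between $\alpha/2$ and $(\alpha+k-1)/2$. In particular, it equals $\lceil\alpha/2\rceil$ if $k\le2$.* □

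**Example.** A term linear in $\omega$ is necessary in (9) for every family, already for $k=2$. Let $\omega\ge3$ and let $X_1,\dots,X_\omega$ be as in the definition of $\omega$. Enlarge $X_\omega$ so that these sets partition $V$. Let $H$ consist of the hyperedge $V$ and two copies of each $X_i$.

Every deficient set is a union of parts and has deficiency one, so $\alpha\le\omega$. Shrink the parts in a graph that is a cover. Each component not containing $X_\omega$ has at least three nodes, so $\mathrm{opt}\ge2(\omega-1)/3$. Hence $\mathrm{opt}-\alpha/2\ge(\omega-4)/6$.

It follows that, over a class of symmetric parity families, $\mathrm{opt}-\alpha/2$ is bounded by a function of $k$ for all hypergraphs if and only if $\omega$ is bounded on the class.

## 6. Nested hyperedges

The chain $N_1\subset N_2\subset\cdots$ of Section 4 suggests the following construction. Let $k\ge2$. The vertex set $V$ consists of two vertices $a,r$ and of pairwise disjoint sets called **stars**. Each star has one *centre* and at least one further vertex; the further vertices are its *tips*. We also call $a$ a tip.

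Every vertex $v$ has a *level* $\ell(v)\in\{0,\dots,k-1\}$. We require that $\ell(a)=\ell(r)=k-1$ and that the tips of a star have smaller levels than its centre. The level of a star is the level of its centre. The hypergraph $H$ has

- the hyperedges $e_i:=\{v\in V:\ell(v)\ge i\}$ for $1\le i\le k-1$;
- for each tip $x$ of a star, $k-1-\ell(x)\ge1$ parallel edges between $x$ and its centre.

The set $T$ consists of $r$, all tips, and the centres of the stars having an odd number of tips. Thus $H$ is connected, $|T|$ is even, and every star meets $T$ in an even number of vertices. In this section and the next, $f=d_H$ and $\mathcal F$ is the family of $T$-odd sets.

**Lemma 2.** *Every $T$-odd set $X\subseteq V-r$ has $d_H(X)\ge k-1$. Equality holds if and only if $X$ consists of one tip $x$ and of some stars of level at most $\ell(x)$.*

**Proof.** Let $L$ be the largest level in $X$. Exactly $L$ of the hyperedges $e_i$ cross $X$. If $a\in X$, then $L=k-1$, and equality holds if and only if $X$ splits no star.

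If $a\notin X$, then $X$ splits a star, so it separates a tip $x$ from its centre. Hence $L\ge\ell(x)$ and
$$d_H(X)\ge k-1-\ell(x)+L\ge k-1.$$
Equality holds if and only if $L=\ell(x)$ and no other tip is separated from its centre. These conditions say exactly that $X$ has the stated form. □

So the minimum $T$-cut has size $k-1$, and a graph $F$ is a cover if and only if each set described in Lemma 2 is crossed by an edge of $F$.

Let $\widehat F$ be obtained from $F$ by shrinking each star to a node, keeping loops and parallel edges. A component of $\widehat F$ is **free** if it is a tree and does not contain $r$. Suppose that a tip $x$ belongs to the node $B$ of a free component $K$. A *branch at $x$* is a component of $K-B$ whose edge to $B$ ends at $x$. Distinct tips of $B$ have distinct branches. Let $\sigma$ be the number of stars.

**Lemma 3.** *Let the graph $F$ be a cover and let $\varphi$ be the number of free components of $\widehat F$. Then $|F|\ge\sigma+1-\varphi$. No free component contains $a$. For each tip $x$ in a free component, some branch at $x$ contains a star of level greater than $\ell(x)$.*

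**Proof.** The graph $\widehat F$ has $\sigma+2$ nodes and at most $\varphi+1$ components that are trees. This gives the inequality.

For a tip $x$ in a free component, let $X$ consist of $x$ and of the vertices in the branches at $x$. No edge of $F$ crosses $X$, so $X$ does not have the form of Lemma 2. Since all stars have level at most $\ell(a)$, this excludes $x=a$. Thus free components consist of stars only, and the last assertion follows. □

Call a star **small** if it has a single tip and the level of this tip is one less than that of the centre. By Lemma 3,
$$\text{a small star is never the unique star of maximum level in a free component.} \tag{10}$$

**Theorem 6.** *For every $k\ge2$ there is a connected hypergraph with minimum $T$-cut $k-1$ for which $\alpha=k+1$ and $\mathrm{opt}=k=(\alpha+k-1)/2$. Every cover of size $\alpha$ consists of a single hyperedge with $k+1$ vertices.*

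**Proof.** Take one small star of each level $1,\dots,k-1$. The $k$ tips and $r$ are singletons of deficiency one. Every deficient set has deficiency one and contains one of these vertices. So $\alpha=k+1$.

By (10) there are no free components, so $\mathrm{opt}\ge k$ by Lemma 3. Equality follows from Theorem 5. Finally, replacing hyperedges by spanning trees turns a cover of size $k+1$ with $j$ hyperedges into a cover with $k+1-j$ edges. Hence $j=1$. □

In particular, the formula $\mathrm{opt}=\lceil\alpha/2\rceil$ for $T$-cuts fails in hypergraphs for every $k\ge3$.

## 7. Complexity

Theorem 6 leaves open the possibility that a better lower bound leads to an exact algorithm, as it does for global edge-connectivity [1,2]. The next theorem excludes this unless P = NP.

**Theorem 7.** *Fix $0<\varepsilon<1$. Given a connected hypergraph whose minimum $T$-cut has size $k-1$, it is NP-hard to find at most $\mathrm{opt}+k^{1-\varepsilon}$ edges whose addition increases the minimum $T$-cut to at least $k$. Computing $\mathrm{opt}$ is NP-hard as well.*

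**Proof.** We reduce from Exact Cover by 3-Sets [6]. Given triples $S_1,\dots,S_m\subseteq\{1,\dots,3n\}$ with $m\ge n\geq 1$, one has to decide whether $n$ of them partition $\{1,\dots,3n\}$. Put $q:=6n+1$ and
$$S'_j:=S_j\cup\{q-i:i\in S_j\}.$$
Each $S'_j$ has six elements, whose sum is $3q$. A collection of triples is an exact cover if and only if the corresponding sets $S'_j$ partition $\{1,\dots,6n\}$.

Let $c$ be a positive integer, to be chosen later. We use the construction of Section 6 with
$$k:=cq+5c(m-n)+1.$$
For each $h=0,\dots,c-1$, we take the following stars, which form *layer $h$*:

- one small star of level $hq+i$ for each $i=1,\dots,6n$;
- one *large* star of level $hq+q$ for each $j=1,\dots,m$, having six tips of levels $hq+i-1$, $i\in S'_j$.

In both cases we call $i$ the *index* of the small star or of the tip. In addition, we take one *extra* small star of each level $cq+1,\dots,k-1$. There are $5c(m-n)$ extra stars. No small star shares its level with another star.

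**Claim 5.** *If there is an exact cover, then $\mathrm{opt}\le\sigma+1-cn$.*

**Proof.** In each layer consider the $n$ large stars of the exact cover. Join each of their tips to the tip of the small star with the same layer and index. For each of the other $c(m-n)$ large stars, join one tip to $r$ and the other five to tips of extra stars, using every extra star once. Finally join $a$ to $r$. This gives $\sigma+1-cn$ edges.

Let $X$ consist of a tip $x$ and of stars of level at most $\ell(x)$. If $x$ is not in an extra star, then its new neighbour is $r$ or lies in another star of level greater than $\ell(x)$. So the new edge at $x$ crosses $X$. If $x$ is in an extra star, then it is joined to a large star $B$ that is joined to $r$. The set $X$ contains $B$ or avoids it, so one of these two edges crosses $X$. By Lemma 2 we have a cover. □

**Claim 6.** *If there is no exact cover, then $\mathrm{opt}\ge\sigma+1-cn+c$.*

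**Proof.** Let the graph $F$ be a cover and let $K$ be a free component of $\widehat F$. By (10), the stars of maximum level in $K$ are large stars of some layer $h$. We say that $K$ has *type* $h$. By Lemma 3, it suffices to show that there are at most $n-1$ free components of each type.

Let $x$ be a tip of index $i$ of a large star of layer $h$ in $K$. By Lemma 3 and the definition of $h$, some branch at $x$ contains either another large star of layer $h$, or a small star of layer $h$ with index at least $i$.

Suppose first that $K$ contains exactly one large star of layer $h$. Then we can assign to its six tips six distinct small stars of layer $h$ in $K$, so that the index of each small star is at least that of its tip.

Suppose next that $K$ contains at least two large stars of layer $h$. Let $B$ and $B'$ be two leaves of the minimal subtree of $K$ containing all of them. All the others lie in one component of $K-B$. So at least five tips of $B$ provide distinct small stars of layer $h$, lying in components of $K-B$ that avoid $B'$. The same holds with $B$ and $B'$ exchanged. Since $K$ is a tree, these ten small stars are distinct.

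Layer $h$ has only $6n$ small stars. Hence, if there are at least $n$ free components of type $h$, then there are exactly $n$, and each contains exactly one large star of layer $h$. The assignments then form a bijection from the $6n$ tips of these large stars to the small stars of the layer, and this bijection never decreases the index. The indices of the tips sum to $3qn$, and those of the small stars sum to
$$1+2+\dots+6n=3qn.$$
Therefore the bijection preserves indices. The corresponding sets $S'_j$ partition $\{1,\dots,6n\}$, a contradiction. □

Claims 5 and 6 with $c=1$ show that computing $\mathrm{opt}$ is NP-hard. For the approximation statement, put $M:=n+5m+2$ and $c:=M^{\lceil1/\varepsilon\rceil}$. The hypergraph has polynomial size, and $k\le cM$. Since $M\le c^\varepsilon$,
$$k^{1-\varepsilon}\le c^{1-\varepsilon}M^{1-\varepsilon}<c.$$
So a cover with at most $\mathrm{opt}+k^{1-\varepsilon}$ edges has fewer than $\sigma+1-cn+c$ edges if and only if an exact cover exists. □
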